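# A converse to Robinson's implicit function theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** By Robinson's theorem, Lipschitz invertibility of a set-valued mapping survives small perturbations. We ask whether the survival of uniqueness forces Lipschitz continuity. Let $F$ act between Banach spaces and have a continuous single-valued local inverse. For all compact linear operators $A$ outside a meager set, which is Lebesgue null in finite dimensions, local uniqueness of solutions for $F+A$ implies strong regularity. If uniqueness holds for all small compact $A$, on neighborhoods that may depend on $A$, then $F$ is strongly regular or has a weak form of strict differentiability. If the inverse is also calm, then $F$ is strongly regular, and operators of rank one suffice. For mappings defined on a Hilbert space we characterize when well-posedness is determined by a jet of given order. For a prox-regular, subdifferentially continuous function $\varphi$ on $\mathbb R^n$, local uniqueness for $\partial\varphi+\lambda I$ implies strong regularity for all but at most $3n+2$ values of $\lambda$.

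**Keywords:** implicit function, strong regularity, calmness, variational inequality, radius theorem.

## 1. The converse problem

Let $X$ and $Y$ be real Banach spaces and let $F:X\rightrightarrows Y$ be a set-valued mapping. All properties considered below are local at a point of $\operatorname{gph}F$. We move this point to the origin, so that $0\in F(0)$, and we use only perturbations that vanish at $0$. The open ball in $Y$ with center $0$ and radius $r$ is denoted by $B_r$. The Lipschitz modulus of a function $s$ at zero is

$$\operatorname{lip}s(0)=\limsup_{y,y'\to0,\ y\ne y'}\frac{\|s(y)-s(y')\|}{\|y-y'\|}.$$

DEFINITION 1.1 *The mapping $F$ is **locally injective** if there are neighborhoods $U\subset X$ and $V\subset Y$ of zero such that $F^{-1}(y)\cap U$ has at most one element for every $y\in V$. It is **well posed** if $U$ and $V$ can be chosen so that $F^{-1}(y)\cap U=\{s(y)\}$ for a continuous function $s$ on $V$, the **local inverse**.*

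*A well posed mapping is **calmly well posed**, with constant $c>0$, if $\|s(y)\|\le c\|y\|$ near zero. It is **strongly regular** if its modulus $\operatorname{lip}s(0)$ is finite.*

Robinson (1980) proved that strong regularity of a variational inequality follows from that of its linearization. In the form given by Dontchev (2003, Theorem 2.3), the theorem says that if $F$ is strongly regular with modulus $L$ and $L\cdot\operatorname{lip}G(0)<1$, then $F+G$ is strongly regular. In that form $X$ may be any complete metric space.

Dontchev then asked whether the weaker property studied by Levy (2000), a single-valued local inverse that is calm at the reference point, is stable in the same way. When $X$ is finite-dimensional and $\operatorname{gph}F$ is locally closed, such an inverse is continuous near zero, so Levy's property is calm well-posedness. Dontchev's Example 2.2 answers in the negative, with a mapping for which adding $\varepsilon x$ destroys uniqueness.

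An example leaves open the possibility that some other property, weaker than strong regularity, supports an implicit function theorem. We show that every calmly well posed mapping which is not strongly regular loses uniqueness under some arbitrarily small linear perturbation. Without calmness, exceptions occur only among mappings that are differentiable in the following sense.

Let $\mathcal K$ be the Banach space of compact linear operators from $X$ to $Y$, and put

$$\mathcal U=\{A\in\mathcal K\mid F+A\text{ is locally injective}\},$$
$$\mathcal R=\{A\in\mathcal K\mid F+A\text{ is strongly regular}\}.$$

By Robinson's theorem, $\mathcal R$ is an open subset of $\mathcal K$, and clearly $\mathcal R\subset\mathcal U$. We write $s_A$ for the local inverse of $F+A$ when there is one.

DEFINITION 1.2 *The mapping $F$ is **weakly smooth** if, for some $A\in\mathcal R$, the limit*

$$\lim_{y\to0,\ t\downarrow0}\frac{\ell\big(s_A(y+ta)-s_A(y)\big)}{t}\tag{1}$$

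*exists for all $a\in Y$ and $\ell\in X^*$.*

In finite dimensions this means that $s_A$ is strictly differentiable at zero, and then the tangent cone to $\operatorname{gph}F$ at the origin is a linear subspace. For a variational inequality with $\mathcal C^1$ data over a polyhedral set, for instance, weak smoothness requires strict complementarity.

THEOREM 1.1 (converse theorem) *Let $F:X\rightrightarrows Y$ be well posed.*

*(a) If $F$ is calmly well posed, then it is strongly regular if and only if, for every $A\in\mathcal K$ of rank one, $F+\tau A$ is locally injective for all sufficiently small $|\tau|$.*

*(b) The set $\mathcal U\setminus\mathcal R$ is meager in $\mathcal K$. If $X$ and $Y$ are finite-dimensional, it also has Lebesgue measure zero.*

*(c) If $F$ is not weakly smooth, then every neighborhood of an operator $A_0\in\mathcal K\setminus\mathcal R$ contains a nonempty open set in which $\mathcal U$ is meager. In particular, $\mathcal R=\operatorname{int}\mathcal U$.*

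No estimate is assumed for the perturbed problems, and their neighborhoods of uniqueness may shrink arbitrarily as the perturbation varies. This is where the difficulty lies. If one pair of neighborhoods served all small $A$, as it does in strong stability in the sense of Kojima (1980), a Lipschitz estimate would be immediate. Indeed, two points of $\operatorname{gph}F$ with $\|y-y'\|\le\varepsilon\|x-x'\|$ give two solutions of one problem after a rank-one perturbation of norm at most $\varepsilon$. Without such uniformity the implication can fail, as Example 3.1 shows.

The closest earlier results are of two kinds. For affine variational inequalities over polyhedral sets, unique solvability implies Lipschitz continuity because the solution is piecewise affine; see Robinson (1992) and Dontchev and Rockafellar (1996). Part (b) extends this implication to mappings with no structure, apart from a negligible set of linear parts. The radius theorems of Dontchev, Lewis and Rockafellar (2003), Dontchev and Rockafellar (2004), and Dontchev, Eberhard and Rockafellar (2019) compute the distance to the loss of a regularity property. In the case of strong regularity, the critical perturbation may destroy only the Lipschitz estimate. Corollary 3.2 concerns the loss of uniqueness itself.

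Part (a) is deduced in Section 2 from a theorem about general linear spaces of perturbations. Parts (b) and (c) are proved in Section 3. In Section 4 we show that for subdifferentials of prox-regular, subdifferentially continuous functions on $\mathbb R^n$, Dontchev's perturbations $\varepsilon x$ already suffice.

## 2. Perturbations of rank one

In this section $F$ is well posed with local inverse $s$. Up to the end of the proof of Theorem 2.1, $X$ may be any metric space with a distinguished point $0$, except where linear operators are mentioned.

We use Schauder's invariance of domain theorem: if $k$ is continuous on an open subset of a Banach space and has relatively compact range in that space, and $I+k$ is injective, then $I+k$ is an open mapping. See Deimling (1985).

LEMMA 2.1 *Let $G:X\to Y$ be continuous with $G(0)=0$, and let $h(y)=y+G(s(y))$. Then $F+G$ is locally injective if and only if $h$ is injective near zero.*

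*If $h$ is a homeomorphism between neighborhoods of zero, then $F+G$ is well posed with local inverse $s\circ h^{-1}$. This is the case when $\operatorname{lip}(G\circ s)(0)<1$, and also when $G\in\mathcal U$.*

*Proof.* The function $y\mapsto(s(y),h(y))$ maps a neighborhood of zero homeomorphically onto a neighborhood of the origin in $\operatorname{gph}(F+G)$. Its inverse is $(x,v)\mapsto v-G(x)$. This gives the first two assertions. The two sufficient conditions follow from the contraction principle and from Schauder's theorem, respectively, since $s$ is bounded near zero. ■

For a continuous real function $u$ on $B_r$ and $0\neq a\in Y$, define the set of *slopes*

$$I_r(u,a)=\left\{\frac{u(y+ta)-u(y)}{t}\ \middle|\ t>0,\ y\in B_r,\ y+ta\in B_r\right\}.$$

Radii are always taken small enough for the functions involved to be defined.

LEMMA 2.2 *The set $I_r(u,a)$ is an interval. For $\tau\ne0$, the function $y\mapsto y+\tau u(y)a$ is injective on $B_r$ if and only if $-1/\tau\notin I_r(u,a)$.*

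*Proof.* The admissible pairs $(y,t)$ form a convex set, on which the quotient is continuous. Two distinct points with the same image must be of the form $y$ and $y+ta$ with $t>0$. Their images agree exactly when $t+\tau(u(y+ta)-u(y))=0$. ■

Thus uniqueness for one perturbed problem excludes one slope, and an excluded slope bounds the whole interval on one side.

Let $\mathcal G$ be a Fréchet space of continuous real functions on $X$ that vanish at $0$, and suppose that point evaluations are continuous on $\mathcal G$. Each continuous seminorm $p$ on $\mathcal G$ defines a pseudometric on $X$, with values in $[0,\infty]$:

$$d_p(x,x')=\sup\{|g(x)-g(x')|\mid g\in\mathcal G,\ p(g)\le1\}.$$

THEOREM 2.1 *Let $F$ be well posed, and assume one of the following:*

(H1) *for each $g\in\mathcal G$, $g(s(y))=O(\|y\|)$ as $y\to0$;*

(H2) *the functions in $\mathcal G$ that vanish in a neighborhood of $0$ are dense in $\mathcal G$.*

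*Then the following are equivalent:*

*(i) for every $g\in\mathcal G$ and $a\in Y$, the mapping $F+\tau g(\cdot)a$ is locally injective for all sufficiently small $|\tau|$;*

*(ii) there are a continuous seminorm $p$ and $\kappa>0$ such that*
$$d_p(s(y),s(y'))\le\kappa\|y-y'\|\quad\text{for all } y,y' \text{ near zero};$$

*(iii) there are a continuous seminorm $p$ and $\mu>0$ such that $F+G$ is well posed for every continuous $G:X\to Y$ with $G(0)=0$ and $\|G(x)-G(x')\|\le\mu\,d_p(x,x')$ for all $x,x'$ near zero.*

*Proof.* If (ii) holds, then (iii) holds for $\mu<1/\kappa$ by Lemma 2.1. Also (iii) implies (i), because $|g(x)-g(x')|\le(p(g)+1)d_p(x,x')$.

Assume (i). We use Baire's theorem twice, as in the Banach–Steinhaus theorem. Fix $a\ne0$, write $I_r(g)=I_r(g\circ s,a)$, and for large integers $k$ put

$$Z_k=\{g\in\mathcal G\mid I_{1/k}(g)\subset[-k,k]\}.$$

These sets are closed, convex and symmetric. Suppose that $g$ has the following property:

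$$\text{there is } c>0 \text{ such that } I_r(g)\cap[-c,c]\ne\emptyset\text{ for all } r.\tag{2}$$

By (i) and Lemma 2.2, there are $\tau\in(0,1/c)$ and $r>0$ such that $I_r(g)$ contains neither $1/\tau$ nor $-1/\tau$. Being an interval, it lies between these numbers. Hence $g\in\bigcup_kZ_k$.

Under (H1), every $g$ satisfies (2), as one sees by taking $y=0$ in the slopes. Under (H2), the closed sets

$$P_k=\{g\in\mathcal G\mid I_{1/k}(g)\subset[1,\infty)\}$$

have empty interior, since a function vanishing near $0$ has the slope zero. Every $g$ outside $\bigcup_k(P_k\cup(-P_k))$ satisfies (2) with $c=1$. In either case $\bigcup_kZ_k$ is not meager. Therefore some $Z_k$ has an interior point, and so is a neighborhood of zero.

Choose continuous seminorms $p_1\le p_2\le\cdots$ whose unit balls form a base of neighborhoods of zero in $\mathcal G$. We have shown that every $a\in Y$ belongs to one of the sets

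$$Y_m=\{a\mid d_{p_m}(s(y+ta),s(y))\le m|t|\ \text{ whenever } y,\,y+ta\in B_{1/m}\}.$$

These sets are closed, because $B_{1/m}$ is open and each $g\circ s$ is continuous. Hence some $Y_m$ contains a closed ball, with center $a_0$ and radius $\rho>0$.

Given distinct $y,y'$, put $t=\|y'-y\|/\rho$ and $b=(y'-y)/t$. Both $a_0$ and $a_0+b$ belong to $Y_m$. If $y$ and $y'$ are close enough to zero, then they and the point $y+t(a_0+b)=y'+ta_0$ lie in $B_{1/m}$. The triangle inequality gives

$$d_{p_m}(s(y),s(y'))\le2mt=\frac{2m}{\rho}\|y-y'\|.$$

This is (ii). ■

The step from (ii) to (iii) is the contraction argument behind Dontchev's metric form of Robinson's theorem, with $d_p$ as the distance. So under (H1) or (H2), whenever uniqueness is stable in the sense of (i), that argument proves it.

*Proof of Theorem 1.1(a).* Necessity is Robinson's theorem. For sufficiency take $\mathcal G=X^*$. Calmness gives (H1). Every continuous seminorm $p$ on $X^*$ is bounded by a multiple of the norm, so $d_p(x,x')$ is at least a fixed positive multiple of $\|x-x'\|$. Hence (ii) gives strong regularity. ■

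Dontchev's Example 2.2 also indicates that uniqueness can be lost under a perturbation with zero derivative. The next result says exactly when this can happen, for every order of vanishing.

COROLLARY 2.1 (sufficiency of jets) *Let $X$ be a Hilbert space, let $F$ be well posed, and let $k\ge1$ be an integer. The following are equivalent:*

*(i) $F+G$ is locally injective for every $\mathcal C^k$ function $G:X\to Y$ that vanishes at $0$ together with its derivatives up to order $k$;*

*(ii) $F+G$ is well posed for every such $G$;*

*(iii) there is $c>0$ such that, for all $(x,y),(x',y')\in\operatorname{gph}F$ near the origin,*

$$\|y-y'\|\ge c\,(\|x\|+\|x'\|)^{k-1}\|x-x'\|.\tag{3}$$

*For $k=\infty$, each of (i) and (ii) is equivalent to (3) holding for some finite $k$.*

*Proof.* If $G$ is as in (i), then $\|\nabla G(x)\|=o(\|x\|^{k-1})$. The mean value theorem and (3) give $\operatorname{lip}(G\circ s)(0)=0$. Thus (iii) implies (ii), which implies (i).

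Assume (i). Let $\mathcal G$ consist of the real $\mathcal C^k$ functions whose derivatives of orders $0,\dots,k$ are bounded and vanish at zero, with the norm $p_k(g)=\max_{j\le k}\sup\|\nabla^jg\|$. Fix a smooth function $\chi$ on $X$ with bounded derivatives, equal to $1$ near zero and to $0$ outside the ball of radius $1/2$.

Since $\|\nabla^jg(x)\|=o(\|x\|^{k-j})$, we have $p_k(\chi(\cdot/\delta)g)\to0$ as $\delta\downarrow0$. Hence (H2) holds, and by Theorem 2.1 the function $s$ is Lipschitz continuous near zero for the distance $d_{p_k}$.

Let $x\ne x'$ with $\|x'\|\le\|x\|=\delta\le1$, and put $e=(x-x')/\|x-x'\|$. The function

$$g(\xi)=\delta^{k-1}\langle e,\xi-x'\rangle\,\chi\big((\xi-x)/\delta\big)$$

vanishes near zero, and $p_k(g)$ is bounded independently of $x$ and $x'$. Moreover, $g(x)-g(x')=\delta^{k-1}\|x-x'\|$. This bounds $d_{p_k}(x,x')$ from below and gives (3).

For $k=\infty$, use the Fréchet space of smooth functions whose derivatives of every order, including order zero, are bounded and vanish at zero, with the seminorms $p_1,p_2,\dots$. The same proof applies. ■

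For $k=1$, condition (3) is strong regularity. For general $k$ the corollary is an analogue, for unique solvability, of the theorem of Kuiper (1972) and Kuo (1969) on critical points and of its converse by Bochnak and Łojasiewicz (1971). Higher-order results of a different kind, which give Hölder-type estimates for generalized equations, are in Roubal (2026) and Wang and Hu (2026).

## 3. Uniqueness without calmness

We keep the assumption that $F$ is well posed, and write $h_A=I+A\circ s$. By Lemma 2.1, $s_A=s\circ h_A^{-1}$ exists for every $A\in\mathcal U$. Lemma 2.1 can then be applied to $F+A$ as well.

*Proof of Theorem 1.1(b).* Consider integers $k$ so large that $\|s\|\le1$ on $B_{1/k}$, and let

$$E_k=\{A\in\mathcal K\mid h_A\text{ is injective on }B_{1/k}\}.$$

Then $\mathcal U=\bigcup_kE_k$. The sets $E_k$ need not be closed. We prove that

$$E_k\cap\operatorname{int}\operatorname{cl}E_k\subset\mathcal R.\tag{4}$$

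It follows that $\mathcal U\setminus\mathcal R$ is covered by the boundaries of the closed sets $\operatorname{cl}E_k$, and hence is meager.

Let $A$ belong to the left side of (4). By Schauder's theorem, $\sigma=s\circ h_A^{-1}$ is defined and continuous on some ball $B_{4\delta}$, with $\|\sigma\|\le1$. Whenever $A+T\in E_k$, the function

$$I+T\sigma=h_{A+T}\circ h_A^{-1}$$

is injective on $B_{4\delta}$. Choose $0<\eta<\delta$ such that $A+T\in\operatorname{cl}E_k$ for all $T\in\mathcal K$ with $\|T\|\le\eta$.

Fix $y\in B_\delta$, a unit vector $a\in Y$, a functional $\ell\in X^*$ with $\|\ell\|\le\eta$, and $t_1\in(0,2\delta)$. Put

$$\beta(t)=t+\ell(\sigma(y+ta)).$$

We claim that $\beta(t_1)\ge\beta(0)$. If not, choose $c$ with $\beta(0)>c>\beta(t_1)$. Note that also $\beta(2\delta)\ge2\delta-\eta>\eta\ge\beta(0)>c$. We show, by the Poincaré–Miranda argument, that both crossings of the level $c$ survive small compact perturbations.

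Choose $a^*\in Y^*$ with $\|a^*\|=a^*(a)=1$, and let $Pv=v-a^*(v)a$, so that $\|P\|\le2$. Put $D=\{z\in\ker a^*\mid\|z\|\le\rho\}$. By continuity we can take $\rho\in(0,\delta)$ so small that, for $t\in\{0,t_1,2\delta\}$ and $z\in D$, the number

$$t+\ell(\sigma(y+ta+z))-c$$

has the sign of $\beta(t)-c$ and has absolute value at least $\rho$. By the choice of $\eta$, there is $K\in\mathcal K$ with $\|K\|<\rho/2$ such that $A+T\in E_k$ for $T=\ell(\cdot)a+K$.

For $w=y+ta+z$ with $z\in D$, the equation $w+T\sigma(w)=y+ca$ is equivalent to

$$\Phi(t,z):=t+\ell(\sigma(w))+a^*(K\sigma(w))-c=0,\qquad z=-PK\sigma(w).\tag{5}$$

For all $z\in D$, the function $\Phi$ is positive at $t=0$ and $t=2\delta$, and negative at $t=t_1$. Consider

$$(t,z)\mapsto\big(\operatorname{proj}_J(t\pm\Phi(t,z)),\ -PK\sigma(w)\big),$$

with the plus sign for $J=[0,t_1]$ and the minus sign for $J=[t_1,2\delta]$. In each case this is a continuous self-map of $J\times D$ with relatively compact range. By Schauder's fixed point theorem it has a fixed point. The signs of $\Phi$ force the $t$-coordinate of this point into the interior of $J$, so it solves (5).

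The two intervals give two different solutions in $B_{4\delta}$, contrary to the injectivity of $I+T\sigma$. The claim is proved. It says that

$$\ell\big(\sigma(y+t_1a)-\sigma(y)\big)\ge-t_1\quad\text{whenever }\|\ell\|\le\eta.$$

Thus $\sigma$ is Lipschitz continuous on $B_\delta$ with constant $1/\eta$, and (4) follows.

Now let $X=\mathbb R^n$ and $Y=\mathbb R^m$. Denote the components of $s_A$ by $s_A^j$ and the coordinate vectors of $Y$ by $e_i$. Let

$$N_{ij}=\{A\in\mathcal U\mid I_r(s_A^j,e_i)\text{ is unbounded for every }r\}.$$

If $A\in\mathcal U$ lies in none of these sets, then $s_A$ is Lipschitz continuous on a small cube around zero. So it suffices to show that each $N_{ij}$ is null.

The complement of $E_k$ is a projection of a countable union of compact sets, so $\mathcal U$ is Borel. An operator $A\in\mathcal U$ belongs to $N_{ij}$ exactly when, for every large $k$, there are $y,y'\in B_{1/k}$ with

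$$h_A(y)-h_A(y')\in\mathbb Re_i,\qquad|s^j(y)-s^j(y')|>k\|h_A(y)-h_A(y')\|.$$

For each $k$ this condition also defines a countable union of compact sets of operators. Hence $N_{ij}$ is Borel.

Fix $A\in\mathcal U$, and put $Kx=x_je_i$ and $I_r=I_r(s_A^j,e_i)$. Suppose that $A+\tau K\in N_{ij}$. The local homeomorphism $y\mapsto y+\tau s_A^j(y)e_i$ preserves each line parallel to $e_i$. It turns a slope $q$ of $s_A^j$ into the slope $q/(1+\tau q)$ of $s^j_{A+\tau K}$. Therefore $-1/\tau$, read as $\infty$ when $\tau=0$, lies in the closure of every $I_r$ in the circle $\mathbb R\cup\{\infty\}$. By Lemma 2.2 it does not lie in $I_r$ for small $r$.

Taking the closure adds at most two points to an interval, so there cannot be three such values of $\tau$. Thus every line parallel to $K$ meets $N_{ij}$ in at most two points. Fubini's theorem completes the proof. ■

*Proof of Theorem 1.1(c).* If $A_0\notin\operatorname{cl}\mathcal R$, the assertion follows from (b). Otherwise choose $A\in\mathcal R$ such that $T=A_0-A$ has arbitrarily small norm $\delta>0$. Let $\sigma=s_A$, with Lipschitz constant $L$ near zero. We find an open set disjoint from $\mathcal U$ that contains a point within $9\delta$ of $A_0$.

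Denote by $q_-(a,\ell)$ and $q_+(a,\ell)$ the lower and upper limits of the quotient in (1). Since $\sigma$ is Lipschitz continuous, they are finite and continuous on $Y\times X^*$.

The function $h=I+T\sigma$ satisfies no estimate $\|h(y)-h(y')\|\ge c\|y-y'\|$ near zero with $c>0$, for otherwise Lemma 2.1 would give $A_0\in\mathcal R$. Hence there are $y_k\to0$, $t_k\downarrow0$ and unit vectors $a_k$ such that

$$a_k+Tw_k\to0,\qquad\text{where } w_k=\frac{\sigma(y_k+t_ka_k)-\sigma(y_k)}{t_k}.$$

The sequence $w_k$ is bounded and $T$ is compact, so we may assume that $a_k\to a$. Take $a^*$ with $\|a^*\|=a^*(a)=1$, and put $\ell=T^*a^*/\delta$. Then $\|\ell\|\le1$ and $\ell(w_k)\to-1/\delta$. Replacing $a_k$ by $a$ changes $w_k$ by at most $L\|a_k-a\|$, so $q_-(a,\ell)\le-1/\delta$. The open set

$$\Omega=\{(a,\ell)\mid\|a\|<2,\ \|\ell\|<2,\ q_-(a,\ell)<-1/(2\delta)\}$$

is therefore nonempty.

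For fixed $a$, the functionals $\ell$ for which the limit (1) exists form a linear space. The same is true of the directions $a$ for fixed $\ell$, because the base point $y$ is free: one may rescale $t$, reverse an increment, or split an increment along a sum of two directions. So if $q_-=q_+$ on a product of balls, then $q_-=q_+$ everywhere and $F$ is weakly smooth. This is excluded. Consequently there are $(a,\ell)\in\Omega$ and a number $q$ with

$$q_-(a,\ell)<q<q_+(a,\ell),\qquad q<-1/(2\delta).$$

Put $A'=A-q^{-1}\ell(\cdot)a$. Then $\|A'-A_0\|\le9\delta$.

Let $K\in\mathcal K$ be small. The local inverse of $F+A+K$ is $\sigma'=\sigma\circ(I+K\sigma)^{-1}$. Near zero, $(I+K\sigma)^{-1}-I$ is Lipschitz continuous with constant $\varepsilon=L\|K\|/(1-L\|K\|)$. For small $y$ and $t>0$, and $y'=y+K\sigma(y)$, it follows that

$$\sigma'(y')=\sigma(y),\qquad\|\sigma'(y'+ta)-\sigma(y+ta)\|\le L\varepsilon t\|a\|.$$

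Thus, for all sufficiently small $K$, every interval $I_r(\ell\circ\sigma',a)$ contains numbers on both sides of $q$, and hence contains $q$. By Lemmas 2.1 and 2.2, $A'+K\notin\mathcal U$. This gives the required open set.

Finally, no nonempty open subset of $\mathcal K$ is meager, so $\operatorname{int}\mathcal U\subset\mathcal R$. The opposite inclusion holds because $\mathcal R$ is open. ■

For variational inequalities in $\mathbb R^n$, existence and continuity of solutions need not be assumed. We write $N_C$ for the normal cone mapping of a convex set $C$.

COROLLARY 3.1 *Let $C\subset\mathbb R^n$ be closed and convex, let $f:\mathbb R^n\to\mathbb R^n$ be continuous, and let $0\in f(0)+N_C(0)$. For almost every matrix $A$, the mapping $f+A+N_C$ is strongly regular if and only if it is locally injective.*

*Proof.* If no matrix gives local injectivity, there is nothing to prove. Otherwise absorb one such matrix into $f$. With $\Pi$ the projection onto $C$, the function

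$$z\mapsto\big(\Pi z,\ f(\Pi z)+z-\Pi z\big)$$

is a homeomorphism of $\mathbb R^n$ onto $\operatorname{gph}(f+N_C)$. Its second component is injective near the point corresponding to the origin. By invariance of domain, $f+N_C$ is well posed, and Theorem 1.1(b) applies. ■

COROLLARY 3.2 (radius of uniqueness) *Let $X$ and $Y$ be finite-dimensional, and let $F$ be strongly regular with modulus $L>0$. Then*

$$\inf\{\|A\|\mid A\in\mathcal K,\ F+A\text{ is not calmly well posed}\}=1/L.$$

*If $F$ is not weakly smooth, then also*

$$\inf\{\|A\|\mid A\in\mathcal K,\ F+A\text{ is not locally injective}\}=1/L.$$

*Proof.* By the radius theorem of Dontchev and Rockafellar (2004), the distance from $0$ to the complement of $\mathcal R$ is $1/L$. By Theorem 1.1(a), $\mathcal R$ is the interior of the set of $A$ for which $F+A$ is calmly well posed. If $F$ is not weakly smooth, $\mathcal R$ is also the interior of $\mathcal U$. Replacing a set by its interior does not change the distance to its complement. ■

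The exception for weakly smooth mappings is needed in every finite dimension.

EXAMPLE 3.1 Near $0\in\mathbb R^n$, let $F(x)=\rho(\|x\|)x$, where $\rho(t)=1/\ln\ln(1/t)$ and $\rho(0)=0$. Since $F(x)=o(\|x\|)$, this function is not strongly regular. Nevertheless, $F+A$ is well posed for *every* matrix $A$.

Indeed, Cramer's rule gives $\|(A+\rho I)^{-1}\|\le C_A\rho^{-n}$ for small $\rho>0$. Suppose that $F+A$ takes the same value at $x$ and $x'$, where $\|x'\|\le\|x\|=r$ and $r>0$ is small. Then

$$(A+\rho(r)I)(x-x')=\big(\rho(\|x'\|)-\rho(r)\big)x'.$$

The function $t\rho'(t)=\rho(t)^2/\ln(1/t)$ is increasing, so the mean value theorem gives

$$\|x-x'\|\le C_A\frac{\rho(r)^{2-n}}{\ln(1/r)}\|x-x'\|.$$

The coefficient tends to zero with $r$. Hence $F+A$ is injective near zero, and it is well posed by invariance of domain.

## 4. Subdifferential mappings

In this section $X=Y=\mathbb R^n$ with the Euclidean norm. We take $F=\partial\varphi$, the limiting subdifferential of a lower semicontinuous function $\varphi:\mathbb R^n\to(-\infty,\infty]$ with $0\in\partial\varphi(0)$. We assume that $\varphi$ is prox-regular and subdifferentially continuous at $0$ for $0$. That is, for some $\rho\ge0$,

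$$\varphi(x')\ge\varphi(x)+\langle y,x'-x\rangle-\rho\|x'-x\|^2\tag{6}$$

for all $x'$ near zero and all $(x,y)\in\operatorname{gph}\partial\varphi$ near the origin. The origin need not be a minimizer.

Condition (6) holds for the sum of a $\mathcal C^2$ function and a closed proper convex function. It therefore covers variational inequalities with a $\mathcal C^2$ potential over arbitrary closed convex sets. It also covers the Karush–Kuhn–Tucker system of a conic program with $\mathcal C^2$ data: take the indicator of the multiplier cone minus the Lagrangian, as a function of the primal-dual pair.

For definable prox-regular functions, Ouyang and Milzarek (2026) study the passage from metric regularity to strong regularity. Here we start from uniqueness.

THEOREM 4.1 *Let $F=\partial\varphi$, where $\varphi$ satisfies (6).*

*(a) There are at most $3n+2$ real numbers $\lambda$ for which $F+\lambda I$ is locally injective but not strongly regular.*

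*(b) Let $F$ be calmly well posed with constant $c$. Suppose that $F+\lambda_-I$ and $F+\lambda_+I$ are locally injective for some $\lambda_\pm$ with $-1/c<\lambda_-<0<\lambda_+<1/c$. Then $F$ is strongly regular, with modulus at most $1/\min\{|\lambda_-|,\lambda_+\}$.*

*(c) If $F$ is strongly regular with modulus $L>0$, then*

$$\inf\{|\lambda|\mid F+\lambda I\text{ is not calmly well posed}\}=1/L.$$

By (b), if such a subdifferential is calmly well posed and not strongly regular, then adding $\varepsilon x$ destroys uniqueness for all small $\varepsilon$ of one sign.

We use two known results. The first is due to Poliquin and Rockafellar (1996); see also Rockafellar and Wets (1998, Proposition 13.37). Under (6), there are $\gamma>0$ and a function $e$ with Lipschitz gradient near zero, a local Moreau envelope of $\varphi$, such that $\nabla e(0)=0$ and

$$z\mapsto(x(z),\nabla e(z)),\qquad x(z):=z-\gamma\nabla e(z),$$

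maps a neighborhood of zero homeomorphically onto a neighborhood of the origin in $\operatorname{gph}F$.

The second is a theorem of Ball (1980, Theorem 1). A $\mathcal C^1$ function on an open convex subset of $\mathbb R^n$ is strictly convex if its gradient is injective near every point and the function has a local supporting hyperplane from below at some point.

Put $\pi_\lambda(z)=\nabla e(z)+\lambda x(z)$. Near the origin, the graph of $F+\lambda I$ is parametrized by $(x(z),\pi_\lambda(z))$. For almost every $z$ the function $\nabla e$ has a symmetric derivative $H$, and there

$$\nabla x=I-\gamma H,\qquad\nabla\pi_\lambda=H+\lambda(I-\gamma H).\tag{7}$$

LEMMA 4.1 *If $F+\lambda I$ is locally injective, then it is well posed, and near zero its local inverse is the gradient of a $\mathcal C^1$ function.*

*Proof.* The Lipschitz function $\pi=\pi_\lambda$ is injective on an open ball around zero. By invariance of domain it is a homeomorphism onto an open set, and the local inverse of $F+\lambda I$ is $s=x\circ\pi^{-1}$. The local degree of $\pi$ is a constant $\omega\in\{-1,1\}$, so $|\det\nabla\pi|=\omega\det\nabla\pi$ almost everywhere.

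Let $\eta$ be a smooth function with compact support in a small ball around zero. We change variables and then use the Piola identity, which says that the columns of $\operatorname{adj}\nabla\pi$ have zero distributional divergence:

$$\begin{aligned}
\int s^i\,\partial_j\eta\,dy
&=\omega\int x^i\,(\partial_j\eta)(\pi)\,\det\nabla\pi\,dz\\
&=\omega\int x^i\sum_k\partial_k(\eta\circ\pi)\,(\operatorname{adj}\nabla\pi)_{kj}\,dz\\
&=-\omega\int\eta(\pi)\,(\nabla x\,\operatorname{adj}\nabla\pi)_{ij}\,dz.
\end{aligned}$$

By (7), $\nabla x$ and $\nabla\pi$ are diagonal in a common orthonormal basis, so the matrix in the last integral is symmetric. Thus $\partial_js^i=\partial_is^j$ in the sense of distributions. A continuous field with this property on a ball is the gradient of a $\mathcal C^1$ function. ■

*Proof of Theorem 4.1.* We begin with an observation. Suppose that $F+tI$ is locally injective for $t=\lambda$ and for $t=\lambda+\lambda_\pm$, where $\lambda_-<0<\lambda_+$. By Lemma 4.1, the local inverse of $F+\lambda I$ is a gradient $\nabla\psi$. By Lemma 2.1, the two functions

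$$\theta_\pm(y)=\tfrac12\|y\|^2+\lambda_\pm\psi(y)$$

have injective gradients on an open ball $V$ around zero. If each of them has a local supporting hyperplane at some point of $V$, then both are convex by Ball's theorem. In the sense of distributions this means that

$$-\lambda_+^{-1}I\le\nabla^2\psi\le|\lambda_-|^{-1}I\quad\text{on }V.$$

By mollification, $\nabla\psi$ is then Lipschitz continuous on $V$ with constant $1/\min\{|\lambda_-|,\lambda_+\}$.

To prove (b), take $\lambda=0$. Calmness gives

$$\langle\nabla\theta_\pm(y),y\rangle\ge(1-c|\lambda_\pm|)\|y\|^2\quad\text{near zero}.$$

So both functions have a local minimum at zero, and the observation applies.

To prove (a), suppose that there are $3n+3$ exceptional values. Arrange them in increasing order and divide them into $n+1$ consecutive triples. Each triple has the form $\lambda+\lambda_-<\lambda<\lambda+\lambda_+$ and determines a ball $V$ as above. Choose one point $z$ at which (7) holds, so close to zero that, for every triple, it lies in the image of $V$ under the local inverse of $\pi_\lambda$.

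The polynomial $t\mapsto\det\nabla\pi_t(z)$ has degree at most $n$. It is not identically zero, since its value at $t=1/\gamma$ is $\gamma^{-n}$. Hence it has no root in one of the $n+1$ disjoint intervals $[\lambda+\lambda_-,\lambda+\lambda_+]$. For $t$ in that interval the matrices

$$M_t=\nabla\pi_t(z)\,\nabla\pi_\lambda(z)^{-1}$$

are symmetric and invertible. Since $M_\lambda=I$, they are all positive definite.

The homeomorphism $\pi_\lambda$ has an invertible derivative at $z$, so its inverse is differentiable at $\pi_\lambda(z)$. Therefore

$$\nabla\theta_\pm=\pi_{\lambda+\lambda_\pm}\circ\pi_\lambda^{-1}$$

is differentiable at that point, with the positive definite derivative $M_{\lambda+\lambda_\pm}$. Both functions $\theta_\pm$ thus have local supporting hyperplanes there. By the observation, $F+\lambda I$ is strongly regular, although $\lambda$ was exceptional. This contradiction proves (a).

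In (c), the infimum is at least $1/L$ by Robinson's theorem. By Lemma 4.1, the Lipschitz local inverse $s$ has a symmetric derivative almost everywhere. Its modulus $L$ is the upper limit at zero of the norms of these derivatives. Hence there are $y_k\to0$ and eigenvalues of $\nabla s(y_k)$ converging to some $\mu\in\{-L,L\}$.

Put $\lambda=-1/\mu$. The derivatives of $h=I+\lambda s$ at $y_k$ have eigenvalues tending to zero, so $h$ has no Lipschitz inverse near zero. If $F+\lambda I$ had a Lipschitz local inverse $\sigma$, then $I-\lambda\sigma$ would be such an inverse of $h$. Thus $F+\lambda I$ is not strongly regular. By (b), applied to $\varphi+\frac\lambda2\|\cdot\|^2$, the mapping $F+tI$ cannot be calmly well posed for all $t$ in a neighborhood of $\lambda$. This proves (c). ■

We end with two examples. The first shows that the bound in (a) has the right order of growth, and the second that the gradient structure is needed.

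EXAMPLE 4.1 Define $F:\mathbb R^n\to\mathbb R^n$ by

$$F_i(x)=3i\,x_i+\int_0^{x_i}\sin(1/t)\,dt,\qquad i=1,\dots,n.$$

This is a Lipschitz gradient, so (6) holds for its potential. For each of the $2n$ values $\lambda=-3i\pm1$, all components of $F+\lambda I$ are strictly monotone in their own variables. The derivative of the $i$-th component vanishes at points tending to zero. Hence $F+\lambda I$ is locally injective and not strongly regular.

EXAMPLE 4.2 Let $F(x_1,x_2)=(x_1+w(x_2),\,x_2)$, where $w(t)=t\sin(1/t)$ and $w(0)=0$. Solving the triangular system shows that, for every $\lambda\ne-1$, the mapping $F+\lambda I$ is calmly well posed and not strongly regular. Thus the rank-one operators in Theorem 1.1(a) cannot in general be replaced by multiples of the identity.

Two questions remain open. We do not know whether $3n+2$ in Theorem 4.1(a) can be lowered to $2n$. In infinite dimensions, we do not know whether continuity of the calm local inverse in Theorem 1.1(a) can be replaced by closedness of the graph.
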